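\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\begin{document}

\title[The polynomial-time rate of private synthetic data]{Private synthetic data in the statistical framework: the optimal polynomial-time rate}
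\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boedihardjo, Strohmer and Vershynin showed that differentially private synthetic data can be generated efficiently when the population has a bounded R\'enyi condition number $K$ relative to a known distribution. Their method needs more records than there are statistics to preserve. Multiplicative weights remove this restriction, but under pure differential privacy their error on $n$ records decays only as $n^{-1/3}$. We give an efficient $\e$-differentially private algorithm with error
$O\big(\sqrt{\log|\FF|}\,(\log(K|\FF|n)/\e n)^{3/8}\big)$
for every finite family $\FF$ of bounded test functions on every ground set. The algorithm applies rejection sampling to a multiplicative weights process. The acceptance probability comes from a nonconvex program, which we solve with the help of a semidefinite relaxation. For fixed $\e$, the exponent $3/8$ is the best possible in polynomial time under the bipartite planted clique conjecture. With unlimited time, the optimal exponent is $1/2$.
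\end{abstract}

\maketitle

\section{Introduction}

A synthetic dataset can be handed to analysts who will never be allowed to see the records it imitates. To serve this purpose it has to protect the individuals behind those records, reproduce the statistics of interest, and be computable in reasonable time. On worst-case inputs these demands are incompatible, under standard cryptographic assumptions~\cite{UV}. Boedihardjo, Strohmer and Vershynin~\cite{BSV} showed that they become compatible in a statistical framework. There, the records are drawn from an unknown population that is not too far from a distribution one can sample.

This paper asks how accurate efficient methods can be in that framework. The error bound of \cite{BSV} grows linearly with the number of statistics. Private multiplicative weights make this dependence logarithmic, with an error of order $n^{-1/3}$ on $n$ records. The recent algorithms that reach $n^{-1/2}$ under pure differential privacy~\cite{Fit,Zou} work on the whole ground set, so they take time exponential in the dimension of the data.

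We give a polynomial-time algorithm with error $n^{-3/8}$, up to logarithmic factors. It applies to any statistics and any ground set, under the same assumption on the population as in \cite{BSV}. We also show that a better exponent would refute the bipartite planted clique conjecture. Section~\ref{s:related} compares these results with earlier work.

\section{Problem setup and main results}

\subsection{The problem}

The true data is a sequence $X=(x_1,\dots,x_n)$ in a ground set $\Omega$, which may be infinite. We are given a finite family $\FF$ of test functions $f:\Omega\to[-1,1]$, with $|\FF|\ge2$. Synthetic data $Y=(y_1,\dots,y_k)\in\Omega^k$ is \emph{$\delta$-accurate} if
\[
\max_{f\in\FF}\Big|\frac1k\sum_{i=1}^k f(y_i)-\frac1n\sum_{i=1}^n f(x_i)\Big|\le\delta .
\]
An algorithm is \emph{$\e$-differentially private} if replacing one record of any input changes the probability of any set of outputs by a factor of at most $e^\e$; see~\cite{DR}. This is pure differential privacy. It is required for all inputs in $\Omega^n$, whether or not they follow a statistical model.

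\subsection{The statistical framework}

For accuracy we assume, as in \cite{BSV}, that the records are independent draws from an unknown distribution $\nu$. We can sample from a known distribution $\mu$, and the \emph{R\'enyi condition number} satisfies
\[
\kappa(\nu\|\mu)=\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le K .
\]
The \emph{reduced space} $\Omega^*=(z_1,\dots,z_m)$ consists of $m$ independent draws from $\mu$. A density on $\Omega^*$ is a probability vector indexed by $1,\dots,m$.

The main result of \cite{BSV} is an efficient $\e$-differentially private algorithm whose output is $8\delta$-accurate with probability $1-4\gamma$, provided that
\begin{equation}\label{eq:BSV}
n\gtrsim\Big(\frac{|\FF|}{\e\delta}+\frac1{\delta^2}\Big)\log\frac{|\FF|}{\gamma},\qquad
m\gtrsim\frac{K|\FF|}{\gamma\delta^2},\qquad
k\gtrsim\frac1{\delta^2}\log\frac{|\FF|}\gamma .
\end{equation}
Up to logarithmic factors, we will need only $n\gtrsim\e^{-1}\delta^{-8/3}$ and $m\gtrsim K\delta^{-8/3}$.

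\subsection{Our approach}

We start from a multiplicative weights process on $\Omega^*$ that repeatedly selects a poorly fitted test function. The list of selected functions, called the transcript, determines an accurate density on $\Omega^*$. The process is not private enough, and we correct its law by rejection sampling.

The log-probability of a transcript is the minimum of an entropy term plus an average over the records. If we clip each record's contribution, the minimum becomes insensitive to any single record. Clipping destroys convexity, so we also cap the minimum by a shifted semidefinite relaxation. We call the result the score of the transcript. It has three further properties.
\begin{enumerate}
\item On every input, the exponential of the score is dominated by the law of a slightly perturbed process. So rejection sampling is exact.
\item If $\Omega^*$ can be reweighted to match the first \emph{and second} moments of the test functions, then the score of a typical transcript equals its log-probability. So we accept with constant probability.
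\item The score is efficiently computable on every input. Whenever the cap is inactive, the relaxation locates a region that contains the minimizer of the clipped problem and on which that problem is convex.
\end{enumerate}
The second property needs a large shift and the third needs a small one. Both can be met once $\e n\gtrsim\delta^{-8/3}$.

\subsection{Algorithm}\label{s:algorithm}

Let $\FF_\pm$ be the list of the $N=2|\FF|$ functions $\pm f$, $f\in\FF$. In formulas we identify a point $x\in\Omega$ with the vector $(f(x))_{f\in\FF_\pm}\in[-1,1]^N$, and we put $\bar x=\frac1n\sum_ix_i$. The coordinates of $u\in\R^N$ are written $u(f)$, and the basis vectors $e_f$. For matrices, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are the entrywise norms.

Given $\delta\in(0,1/2]$ and $\gamma\in(0,1/4)$, the main parameters are
\begin{equation}\label{eq:B}
\alpha=\frac{\log N}{\delta^2},\qquad L=\log\frac{2N(n+m)}{\gamma},\qquad B=80\,\alpha^{4/3}L .
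\end{equation}
The auxiliary parameters are
\[
T=\Big\lceil\frac{8L}{\delta^2}\Big\rceil,\quad \beta=\frac{\log N}\delta,\quad \sigma=3\alpha\sqrt L,\quad \lambda=\frac1{3\alpha},\quad \Lambda=9\alpha L,\quad \Delta=\frac{B^2}{64\sigma^2}.
\]

\subsubsection*{The selection process}
The process has a target $u\in\R^N$ and produces a \emph{transcript} $\omega=(f_1,\dots,f_T)\in\FF_\pm^T$. Given $f_1,\dots,f_{t-1}$, define a density $h_t$ on $\Omega^*$, its mean $b_t$, and a probability vector $p_t^u$ on $\FF_\pm$ by
\[
h_t(j)\propto\exp\Big(\delta\sum_{s<t}f_s(z_j)\Big),\qquad b_t=\sum_{j=1}^mh_t(j)z_j,\qquad p_t^u(f)\propto e^{\beta(u-b_t)(f)} .
\]
Then draw $f_t$ from $p_t^u$. Once $\omega$ is known, $h_t$ and $b_t$ can be computed without $u$. The log-probability of $\omega$ is $\ell_\omega(u)=\sum_t\log p^u_t(f_t)$.

\subsubsection*{The score}
Fix $\omega$. For a sequence $q=(q_1,\dots,q_T)$ of probability vectors on $\FF_\pm$, put
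\[
v=v(q)=\beta\sum_{t=1}^T(e_{f_t}-q_t),\qquad
c(q)=\sum_{t=1}^T\Big[\sum_{f}q_t(f)\log q_t(f)-\beta\ip{e_{f_t}-q_t}{b_t}\Big].
\]
We will see that $\ell_\omega(u)=\min_q[c(q)+\ip vu]$. Let $\psi$ be the odd function with $\psi'(a)=\min\{1,(3-|a|/B)_+\}$. Thus $\psi(a)=a$ on $[-2B,2B]$, $|\psi|\le5B/2$, and $\psi'$ is $(1/B)$-Lipschitz. With $V$ ranging over symmetric $N\times N$ matrices, define
\begin{align*}
\Phi(q)&=c(q)+\frac1n\sum_{i=1}^n\psi(\ip v{x_i}),\\
\Psi(q,V)&=c(q)+\frac{\norm{V-vv^\top}_1}{4\sigma^2}+\frac1n\sum_{i=1}^n\max\Big\{\ip v{x_i}-\frac{x_i^\top Vx_i}B,\,-4B\Big\}
\end{align*}
on the convex sets
\begin{align*}
\QQ&=\{q:\ |\ip v{z_j}|\le\Lambda\text{ for all }j\},\\
\RR&=\{(q,V):\ V\succeq vv^\top,\ z_j^\top Vz_j\le\Lambda^2\text{ for all }j\}.
\end{align*}
The \emph{score} of $\omega$ is
\begin{equation}\label{eq:score}
S_X(\omega)=\min\Big\{\min_\QQ\Phi,\ \Delta+\min_\RR\Psi\Big\}.
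\end{equation}
Lemma~\ref{lem:compute} gives a deterministic procedure that computes a number $\hat S_X(\omega)$ with
\begin{equation}\label{eq:approx}
S_X(\omega)-B/n\le\hat S_X(\omega)\le S_X(\omega).
\end{equation}

\subsubsection*{The perturbation}
Let $\DD$ be the alphabet of the $M=2(n+m)$ vectors $\pm x_i$, $\pm z_j$, where repeated vectors count as different letters. For a word $\xi=(w_1,\dots,w_s)$ of length $|\xi|=s\ge0$, put
\[
u_\xi=\bar x+\lambda(w_1+\dots+w_s),\qquad \pi(\xi)=(1-\gamma)(\gamma/M)^{s}.
\]
Then $\pi$ is the law of a word with geometric length and independent uniform letters.

We assign to each transcript a word $\xi_X(\omega)$ by local search. Start with the empty word. As long as appending or deleting one letter increases $\ell_\omega(u_\xi)-2L|\xi|$ by more than $L/2$, make the first such move in a fixed order. The search ends because $\ell_\omega\le0$.

\begin{algorithm}[ht]
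\caption{Private synthetic data by rejection sampling}\label{alg}
\raggedright
\textbf{Input:} true data $X$, test functions $\FF$, reduced space $\Omega^*$, parameters $\delta,\gamma,k$.
\begin{enumerate}
\item[\textbf{1.}] \textbf{Stop at random:} With probability $\gamma$, let $h^*$ be uniform and go to Step 4.
\item[\textbf{2.}] \textbf{Propose:} Draw $\xi\sim\pi$. Run the selection process with target $u_\xi$ to get $\omega$.
\item[\textbf{3.}] \textbf{Accept or reject:} If $\xi_X(\omega)\ne\xi$, reject. Otherwise accept with probability
\[
\frac{\exp\big(\hat S_X(\omega)-\ell_\omega(u_\xi)\big)}{2\pi(\xi)} .
\]
On rejection, return to Step 1. On acceptance, let $h^*=\frac1T\sum_{t=1}^Th_t$.
\item[\textbf{4.}] \textbf{Sample:} Draw $y_1,\dots,y_k$ independently from $\Omega^*$ with density $h^*$.
\end{enumerate}
\textbf{Output:} $Y=(y_1,\dots,y_k)$.
\end{algorithm}

\subsection{Privacy and accuracy guarantees}

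In the next three theorems, $B$ is given by \eqref{eq:B}, that is,
\[
B=80\,\delta^{-8/3}\log^{4/3}(2|\FF|)\,\log\frac{4|\FF|(n+m)}{\gamma}.
\]

\begin{theorem}[Privacy]\label{thm:privacy}
Let $\e\in(0,1]$ and $n\ge12B/\e$. Then Algorithm~\ref{alg} is $\e$-differentially private for every fixed reduced space.
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:accuracy}
Let $n\ge12B$, $m\ge4KB$ and $k\ge2\delta^{-2}\log(2|\FF|/\gamma)$. Let $X$ and $\Omega^*$ be independent i.i.d.\ samples from $\nu$ and $\mu$, where $\kappa(\nu\|\mu)\le K$. Then the output of Algorithm~\ref{alg} is $5\delta$-accurate with probability at least $1-11\gamma$.
\end{theorem}

\begin{theorem}[Efficiency]\label{thm:time}
Let $n\ge12B$. On every input, the expected running time of Algorithm~\ref{alg} is polynomial in $n$, $m$, $k$, $|\FF|$ and $1/\gamma$.
\end{theorem}

As in \cite{BSV}, we ignore rounding. Arithmetic operations, evaluations of elementary functions and of test functions, and random draws have unit cost.

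Now take $m=\lceil Kn\rceil$, $k=n$ and $\delta=\sqrt{\log N}\,(960L/\e n)^{3/8}$, so that $n=12B/\e$. If $\delta\le1/2$, all three theorems apply. If $\delta>1/2$, any fixed output is $5\delta$-accurate. This gives our main result.

\begin{corollary}[The rate]\label{cor:rate}
Let $\e\in(0,1]$. There is an $\e$-differentially private algorithm, with expected running time polynomial in $n$, $K$, $|\FF|$ and $1/\gamma$, with the following property. Whenever $\kappa(\nu\|\mu)\le K$, with probability at least $1-11\gamma$ its synthetic data has accuracy
\[
C\sqrt{\log|\FF|}\,\Big(\frac{\log(K|\FF|n/\gamma)}{\e n}\Big)^{3/8}.
\]
\end{corollary}

Here and below, $C$ is an absolute constant. The marginals of dimension at most $d$ on $\{0,1\}^p$ are given by at most $(2p+1)^d$ test functions, so we obtain the following special case.

\begin{corollary}[Boolean data]
Let $\mu$ be uniform on $\{0,1\}^p$, $p\ge2$, and let $\kappa(\nu\|\mu)\le K$. If
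$n\gg(d\log p)^{4/3}(d\log p+\log K)$,
then one can generate $o(1)$-differentially private synthetic data that, with probability $1-o(1)$, is $o(1)$-accurate for all marginals of dimension at most $d$. The expected running time is polynomial in $n$, $K$ and $p^d$.
\end{corollary}

The corresponding statement in \cite{BSV} needs $n\gg\binom p{\le d}\log\binom p{\le d}$. The bound on $n$ in \eqref{eq:BSV} does not involve $K$, and it remains preferable for small families, roughly when $|\FF|\le\delta^{-5/3}L$. The choice between the two algorithms depends only on public parameters.

\subsection{Optimality}

Two complementary results explain the exponent $3/8$. The first is conditional on the following conjecture; see \cite[Conjecture~2.3]{BB}.

\begin{conjecture}[Bipartite planted clique]\label{conj}
Let $n$ and $n'$ be polynomially related, and let $a=o(\sqrt n)$ and $s=o(\sqrt{n'})$. Consider a uniformly random matrix in $\{0,1\}^{n\times n'}$, and the same matrix with a uniformly random $a\times s$ submatrix overwritten by ones. No polynomial-time test distinguishes the two with error probabilities summing to at most $1/2$ for all large $n$.
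\end{conjecture}

\begin{theorem}[Polynomial time]\label{thm:hard}
Assume Conjecture~\ref{conj} and fix $\e>0$. Let $\mu$ be uniform on $\{0,1\}^p$ with $p=n^2$, and let $\FF$ consist of the coordinate functions. No $\e$-differentially private algorithm with expected running time polynomial in $n$ is $(n^{-3/8}\log^{-3}n)$-accurate with probability $0.9$ for all large $n$ and all $\nu$ with $\kappa(\nu\|\mu)\le2$.
\end{theorem}

In this setting Corollary~\ref{cor:rate} gives accuracy $O(n^{-3/8}\log^{7/8}n)$. The second result shows that the obstacle is purely computational.

\begin{theorem}[Unlimited time]\label{thm:unlimited}
Let $\e\in(0,1]$. For all $\Omega$, $\FF$, $\mu$ and $K$ there is an $\e$-differentially private algorithm that, whenever $\kappa(\nu\|\mu)\le K$, achieves with probability $0.99$ the accuracy
\[
C\sqrt{\log|\FF|}\,\Big(\frac{\log^{3/2}(K|\FF|n)}{\e n}\Big)^{1/2}.
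\]
Conversely, for $\mu$ and $\FF$ as in Theorem~\ref{thm:hard} and $\nu=\mu$, any $\e$-differentially private algorithm is $(0.1/\sqrt n)$-accurate with probability $o(1)$.
\end{theorem}

\subsection{Related work}\label{s:related}

The table lists the number of records that suffices for accuracy $\delta$ under pure differential privacy. It omits factors logarithmic in $|\FF|$, $K$, $1/\delta$ and $1/\e$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Method & Records & Time\\
\hline
Laplacian noise and fitting \cite{BSV} & $|\FF|\,\e^{-1}\delta^{-1}+\delta^{-2}$ & polynomial\\
Multiplicative weights \cite{HLM} on $\Omega^*$ & $\e^{-1}\delta^{-3}$ & polynomial\\
Fitzsimons \cite{Fit}, Zou \cite{Zou} & $\e^{-1}\delta^{-2}\log|\Omega|$ & at least $|\Omega|$\\
Algorithm~\ref{alg} & $\e^{-1}\delta^{-8/3}$ & polynomial\\
\hline
\end{tabular}
\end{center}

Private multiplicative weights go back to \cite{HR,HLM}. They were combined with public data in \cite{Bas,LVSUW}, and with a bounded density assumption in \cite{HRS}. Under pure privacy the standard analysis gives the second row, which is the best earlier polynomial-time bound we know of for general large families in this framework. Under the weaker notions of approximate or concentrated privacy, the same methods reach the exponent $1/2$. Bojkovic and Loh~\cite{BL} extend \cite{BSV} in another direction, by estimating the sampling distribution privately.

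The closest works are those of Fitzsimons~\cite{Fit} and Zou~\cite{Zou}, who obtain error $O(\sqrt{\log|\Omega|\log|\FF|/\e n})$ on a finite ground set. We take from \cite{Fit} the selection process and the idea of replacing its likelihood by a stable one. Zou makes this process private, in time polynomial in $|\Omega|$, by a rare perturbation of the input and a curvature bound. Our perturbation and Lemma~\ref{lem:basic}(b) are of the same kind. Neither algorithm can simply be run on $\Omega^*$, because the true records do not lie there. In particular, the privacy proof of \cite{Zou} needs noise in the direction of every possible record. The score \eqref{eq:score} and its computation are what allow us to avoid this.

Semidefinite programs were used as stable scores by Hopkins, Kamath and Majid~\cite{HKM}. Chen, Sridharan and Steurer~\cite{CSS} use convex relaxations to get efficient purely private algorithms for structured problems; their bounds for query release concern the root mean squared error. Relaxations with an entrywise $\ell_1$ norm come from sparse PCA~\cite{dA}. The random stopping in Step~1 is due to Liu and Talwar~\cite{LT}.

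Georgiev and Hopkins~\cite{GH} derived computational lower bounds for private estimators with very small failure probability from the hardness of robust estimation. Theorem~\ref{thm:hard} rests on a similar connection. Its proof combines known tools: the reductions of Ma and Wu~\cite{MW} and of Brennan and Bresler~\cite{BB}, and a packing argument as in~\cite{HT}.

\section{Proofs}

Put $\tau=\alpha^{-2/3}$. Since $\log N>1$, $L>1$ and $\Delta=\frac{100}9\alpha^{2/3}L$, the parameters satisfy
\begin{equation}\label{eq:rel}
\begin{gathered}
T\beta^2\le\sigma^2,\qquad \lambda^2\sigma^2=L,\qquad \lambda\Lambda=3L,\qquad 8\Lambda\le B,\\
\max\Big\{1,\frac{10\Lambda^2}B\Big\}\le\Delta,\qquad \tau\le\min\Big\{\delta,\frac B{8\sigma^2}\Big\}.
\end{gathered}
\end{equation}

By considering the ranges $|a|<B$, $B\le|a|\le2B$, $a>2B$ and $a<-2B$, one checks that
$\max\{a-a^2/B,-4B\}\le\psi(a)-B\one_{\{|a|\ge B\}}$.
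If $q\in\QQ$, then $(q,vv^\top)\in\RR$, and this inequality gives
\begin{equation}\label{eq:relax}
\Psi(q,vv^\top)\le\Phi(q)-\frac Bn\,\#\{i:|\ip v{x_i}|\ge B\}.
\end{equation}
Conversely, $(q,V)\in\RR$ implies $q\in\QQ$.

\begin{lemma}[The log-likelihood]\label{lem:basic}
Fix a transcript $\omega$ and write $\ell=\ell_\omega$.
\begin{enumerate}
\item[(a)] For all $q$ and $u$,
\[
c(q)+\ip{v(q)}u\ge\ell(u)+\frac{\norm{v(q)-\nabla\ell(u)}_1^2}{2\sigma^2}.
\]
For $q=p^u:=(p_1^u,\dots,p_T^u)$ we have $v(q)=\nabla\ell(u)$, and equality holds.
\item[(b)] $\ell(u+w)\ge\ell(u)+\ip{\nabla\ell(u)}w-\frac12\sigma^2\norm w_\infty^2$ for all $u,w$.
\item[(c)] For all $q,q'$, the second derivative of $r\mapsto c((1-r)q+rq')$ on $(0,1)$ is at least $\norm{v(q')-v(q)}_1^2/\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and $T\beta^2\le\sigma^2$ give
\begin{equation}\label{eq:CS}
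\norm{v(q')-v(q)}_1^2\le\sigma^2\sum_t\norm{q_t'-q_t}_1^2 .
\end{equation}
Differentiating $\ell$ gives $\nabla\ell(u)=v(p^u)$. The function $\log p_t^u$ differs from $\beta(u-b_t)$ by a constant, so
\[
c(q)+\ip{v(q)}u=\ell(u)+\sum_t\sum_fq_t(f)\log\frac{q_t(f)}{p_t^u(f)} .
\]
Pinsker's inequality and \eqref{eq:CS} now prove (a). The second derivative of $\ell$ in direction $w$ is $-\beta^2\sum_t\operatorname{Var}_{f\sim p_t^u}w(f)\ge-\sigma^2\norm w_\infty^2$, which proves (b). The second derivative in (c) equals
\[
\sum_t\sum_f\frac{(q_t'(f)-q_t(f))^2}{(1-r)q_t(f)+rq_t'(f)}\ge\sum_t\norm{q_t'-q_t}_1^2,
\]
where terms $0/0$ are omitted. It remains to apply \eqref{eq:CS}.
\end{proof}

\subsection{Privacy}

We first check that the number in Step 3 is a probability. By \eqref{eq:score} and \eqref{eq:approx}, this follows from the next lemma.

\begin{lemma}[Domination]\label{lem:dom}
For every $X$, $\Omega^*$ and $\omega$, the word $\xi=\xi_X(\omega)$ satisfies
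\[
\exp\big(\min_\QQ\Phi\big)\le2\pi(\xi)\exp\ell_\omega(u_\xi).
\]
\end{lemma}

\begin{proof}
Let $g=\nabla\ell_\omega(u_\xi)$. No move of the local search gains more than $L/2$ at $\xi$. By Lemma~\ref{lem:basic}(b) and $\lambda^2\sigma^2=L$, appending a letter $w$ gains at least $\lambda\ip gw-L/2-2L$. Hence $\lambda\ip gw\le3L$. Since $\DD$ is symmetric,
\begin{equation}\label{eq:append}
|\ip gw|\le\Lambda\quad\text{for all }w\in\DD .
\end{equation}
Deleting a letter $w_r$ of $\xi$ gains at least $-\lambda\ip g{w_r}-L/2+2L$. Hence $\lambda\ip g{w_r}\ge L$, and summing over $r$ gives $\ip g{u_\xi-\bar x}\ge L|\xi|$.

Take $q=p^{u_\xi}$, so that $v(q)=g$. By \eqref{eq:append}, $q\in\QQ$ and $\psi(\ip g{x_i})=\ip g{x_i}$ for all $i$. The equality case of Lemma~\ref{lem:basic}(a) gives
\[
\Phi(q)=c(q)+\ip g{\bar x}=\ell_\omega(u_\xi)-\ip g{u_\xi-\bar x}\le\ell_\omega(u_\xi)-L|\xi| .
\]
Finally, $e^{-L|\xi|}\le(\gamma/M)^{|\xi|}\le2\pi(\xi)$.
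\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
A transcript $\omega$ can be accepted only together with the word $\xi=\xi_X(\omega)$. This pair is proposed with probability $\pi(\xi)\exp\ell_\omega(u_\xi)$. So one pass through Steps 2 and 3 accepts $\omega$ with probability exactly
\[
a_X(\omega)=\tfrac12\exp\hat S_X(\omega).
\]
Let $A_X=\sum_\omega a_X(\omega)\le1$. Summing a geometric series, we find that the loop ends by accepting $\omega$, or by stopping in Step 1, with respective probabilities
\begin{equation}\label{eq:law}
\frac{(1-\gamma)a_X(\omega)}{\gamma+(1-\gamma)A_X}
\qquad\text{and}\qquad
\frac\gamma{\gamma+(1-\gamma)A_X}.
\end{equation}

For fixed $\omega$, the functions $c$ and $v$ and the sets $\QQ$ and $\RR$ do not depend on $X$. Each summand in $\Phi$ lies in $[-5B/2,5B/2]$. On $\RR$ we have $x^\top Vx\ge\ip vx^2$, so each summand in $\Psi$ lies in $[-4B,B/4]$. Replacing one record therefore changes $\Phi$ and $\Psi$ pointwise by at most $5B/n$, and the same is true of $S_X(\omega)$. By \eqref{eq:approx}, $\hat S_X(\omega)$ changes by at most $6B/n\le\e/2$.

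Thus each numerator and denominator in \eqref{eq:law} changes by a factor of at most $e^{\e/2}$, and the outcome of the loop is $\e$-differentially private. The output $Y$ is generated from this outcome without using $X$.
\end{proof}

\subsection{Accuracy}

We say that $\Omega^*$ \emph{matches $X$ within $\eta$} if some density $h$ on $\Omega^*$ satisfies
\begin{equation}\label{eq:match}
\Big\|\bar x-\sum_jh(j)z_j\Big\|_\infty\le\eta,\qquad
\Big\|\frac1n\sum_ix_ix_i^\top-\sum_jh(j)z_jz_j^\top\Big\|_\infty\le\eta .
\end{equation}
The statistical assumption enters the proof of Theorem~\ref{thm:accuracy} only through this property. We establish it with importance weights, as in \cite{BSV}, but we truncate them~\cite{Ion} to get exponential concentration.

\begin{lemma}[Matching two moments]\label{lem:match}
Let $\eta\in(0,1]$, $n\ge150L/\eta^2$, $m\ge250KL/\eta^2$ and $\kappa(\nu\|\mu)\le K$. Then $\Omega^*$ matches $X$ within $\eta$ with probability at least $1-\gamma$.
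\end{lemma}

\begin{proof}
Put $t=\eta/5$, $\rho=d\nu/d\mu$ and $\rho'=\min\{\rho,K/t\}$. Then
$\int(\rho-\rho')\,d\mu\le(t/K)\int\rho^2d\mu\le t$.
Let $\phi$ be the constant $1$, a function in $\FF$, or a product of two functions in $\FF$. There are at most $N^2$ choices. The variables $\rho'(z_j)\phi(z_j)$ have variance at most $K$ and differ from their mean by at most $2K/t$. By Bernstein's inequality,
\[
\PP\Big\{\Big|\frac1m\sum_j\rho'(z_j)\phi(z_j)-\int\phi\,d\nu\Big|>2t\Big\}\le2\exp\Big(-\frac{3mt^2}{10K}\Big)\le2e^{-3L}.
\]
By Hoeffding's inequality, $|\frac1n\sum_i\phi(x_i)-\int\phi\,d\nu|>t$ has probability at most $2e^{-nt^2/2}\le2e^{-3L}$. With probability at least $1-4N^2e^{-3L}\ge1-\gamma$, none of these events occurs.

In that case, taking $\phi=1$ shows that the weights $\rho'(z_j)/m$ have total mass within $2t<1$ of $1$. Normalizing them to a density $h$ moves them by at most $2t$ in $\ell_1$. The total error for each $\phi$ is then at most $2t+2t+t=\eta$.
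\end{proof}

Call a transcript $\omega$ \emph{regular} if $|\ip{\nabla\ell_\omega(\bar x)}w|\le\Lambda$ for all $w\in\DD$. Call it \emph{accurate} if $\norm{\bar x-\frac1T\sum_tb_t}_\infty\le4\delta$. The next lemma is the usual analysis of multiplicative weights; compare \cite{Fit,Zou}.

\begin{lemma}[The unperturbed process]\label{lem:process}
Suppose that $\Omega^*$ matches $X$ within $\delta$, and run the selection process with target $\bar x$. The transcript is regular with probability at least $1-\gamma$. It is accurate with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Write $p_t=p_t^{\bar x}$. For $w\in\DD$,
\[
\ip{\nabla\ell_\omega(\bar x)}w=\beta\sum_t\big(w(f_t)-\ip{p_t}w\big)
\]
is a sum of martingale differences, each with conditional range at most $2\beta$. By the Azuma--Hoeffding inequality, it exceeds $\Lambda$ with probability at most $e^{-\Lambda^2/(2\sigma^2)}\le e^{-L}$. A union bound over the symmetric set $\DD$ proves the first claim.

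Let $Z_t=\sum_j\exp(\delta\sum_{s<t}f_s(z_j))$. Then $Z_1=m$, and Hoeffding's lemma gives $\log(Z_{t+1}/Z_t)\le\delta b_t(f_t)+\delta^2/2$. Bounding $Z_{T+1}$ below by its $j$th term, we get
\[
\frac1T\sum_t(z_j-b_t)(f_t)\le\frac{\log m}{\delta T}+\frac\delta2\le\delta\quad\text{for every }j .
\]
Averaging with the density in \eqref{eq:match} yields $\frac1T\sum_t(\bar x-b_t)(f_t)\le2\delta$. The summands lie in $[-2,2]$. So, by the Azuma--Hoeffding inequality,
$\frac1T\sum_t\ip{p_t}{\bar x-b_t}\le3\delta$
except with probability $e^{-T\delta^2/8}\le\gamma$.

The entropy of $p_t$ is at most $\log N$, and $\FF_\pm$ is symmetric. Therefore
\[
\ip{p_t}{\bar x-b_t}\ge\frac1\beta\log\sum_fe^{\beta(\bar x-b_t)(f)}-\frac{\log N}\beta\ge\norm{\bar x-b_t}_\infty-\delta .
\]
Averaging over $t$ and using the triangle inequality proves the second claim.
\end{proof}

The main step is to show that neither the clipping nor the cap lowers the score of a regular transcript.

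\begin{lemma}[Score of a regular transcript]\label{lem:regular}
If $\Omega^*$ matches $X$ within $\tau$ and $\omega$ is regular, then $S_X(\omega)\ge\ell_\omega(\bar x)$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_\omega(\bar x)$ and $g=\nabla\ell_\omega(\bar x)$. For $(q,V)\in\RR$, put
\[
d=v-g,\qquad W=V-vv^\top\succeq0,\qquad U=W+2dd^\top,\qquad G=\norm W_1+2\norm d_1^2 .
\]
Then $\norm U_1\le G$. Regularity gives, for all $i$ and $j$,
\begin{align*}
x_i^\top Vx_i&=x_i^\top Wx_i+\ip{d+g}{x_i}^2\le x_i^\top Ux_i+2\Lambda^2,\\
z_j^\top Uz_j&\le z_j^\top Wz_j+4\ip v{z_j}^2+4\Lambda^2\le4z_j^\top Vz_j+4\Lambda^2\le8\Lambda^2 .
\end{align*}
The second inequality in \eqref{eq:match} transfers the bound on $U$ from the reduced space to the true data:
\[
\frac1n\sum_ix_i^\top Vx_i\le2\Lambda^2+\sum_jh(j)z_j^\top Uz_j+\tau\norm U_1\le10\Lambda^2+\tau G .
\]
Bound each maximum in $\Psi$ below by its first argument. Lemma~\ref{lem:basic}(a) and \eqref{eq:rel} then give
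\begin{equation}\label{eq:growth}
\Psi(q,V)\ge\ell+\frac G{4\sigma^2}-\frac{10\Lambda^2+\tau G}B\ge\ell-\Delta+\frac G{8\sigma^2}\ge\ell-\Delta+\frac{\norm d_1^2}{4\sigma^2}.
\end{equation}
In particular, $\Delta+\min_\RR\Psi\ge\ell$.

Now let $q\in\QQ$ and $d=v(q)-g$. If $\norm d_1>B$, then \eqref{eq:relax} and \eqref{eq:growth} give $\Phi(q)\ge\ell-\Delta+16\Delta\ge\ell$. If $\norm d_1\le B$, then $|\ip v{x_i}|\le\Lambda+B\le2B$ for all $i$. No term is clipped, so $\Phi(q)=c(q)+\ip v{\bar x}\ge\ell$ by Lemma~\ref{lem:basic}(a). Hence $\min_\QQ\Phi\ge\ell$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Since $B=80L/\tau^2$, Lemma~\ref{lem:match} applies with $\eta=\tau$. So with probability at least $1-\gamma$, the reduced space matches $X$ within $\tau\le\delta$. Fix such $X$ and $\Omega^*$. By \eqref{eq:approx} and Lemmas~\ref{lem:process} and~\ref{lem:regular},
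\[
A_X\ge\frac12e^{-B/n}\sum_{\omega\text{ regular}}e^{\ell_\omega(\bar x)}\ge\frac12e^{-1/12}(1-\gamma)\ge\frac13 .
\]
The word drawn in Step 2 is empty with probability $1-\gamma$. By Lemma~\ref{lem:process}, Step 2 therefore proposes an inaccurate transcript with probability at most $2\gamma$. It follows that $\sum_{\omega\text{ inaccurate}}a_X(\omega)\le2\gamma$. The denominator in \eqref{eq:law} is at least $A_X$, so the loop ends with an accurate transcript except with probability $(\gamma+2\gamma)/A_X\le9\gamma$.

The mean of $h^*$ is then $\frac1T\sum_tb_t$, which is within $4\delta$ of $\bar x$ in $\ell_\infty$. By Hoeffding's inequality, Step 4 adds an error of more than $\delta$ with probability at most $Ne^{-k\delta^2/2}\le\gamma$. The three failure probabilities sum to $11\gamma$.
\end{proof}

\subsection{Efficiency}

Assume $n\ge12B$. In this subsection, ``polynomial'' means polynomial in $n$, $m$ and $N$. The parameters $T,\beta,\sigma,\Lambda,B$ are all polynomially bounded.

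We use the ellipsoid method in the following form \cite[Theorem~2.4]{Bub}. Suppose that a convex body in $\R^D$ has a separation oracle, lies in a given ball of radius $R$, and contains some ball of radius $r$. Suppose that a convex function on it is bounded in absolute value by $H$, and that we can compute its values and subgradients. Then $O(D^2\log(2+HR/(r\zeta)))$ steps, each of polynomial cost, produce a feasible point whose value is within $\zeta\le H$ of the minimum. Subgradients are needed only at interior points, since a boundary point can be cut by a supporting hyperplane.

\begin{lemma}[Computing the score]\label{lem:compute}
For every $X$, $\Omega^*$ and $\omega$, a number satisfying \eqref{eq:approx} can be computed deterministically in polynomial time.
\end{lemma}

\begin{proof}
Put $\zeta=B/n\le1$, $\Phi^*=\min_\QQ\Phi$ and $\Psi^*=\min_\RR\Psi$.

\emph{Step 1: $\Psi-c/2$ is convex.} We have
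\[
\norm{V-vv^\top}_1=\max_{\norm E_\infty\le1}\big(\ip EV-v^\top Ev\big).
\]
Along the segment from $q$ to $q'$, the second derivative of $v^\top Ev$ is at most $2\norm{v(q')-v(q)}_1^2$. By Lemma~\ref{lem:basic}(c), the function $c/2+(\ip EV-v^\top Ev)/(4\sigma^2)$ is thus convex in $(q,V)$ for each $E$. The remaining terms of $\Psi-c/2$ are maxima of affine functions. So $\Psi-c/2$ is convex, and so is $\Psi$.

\emph{Step 2: the procedure.} Find $(\hat q,\hat V)\in\RR$ with $\Psi(\hat q,\hat V)\le\Psi^*+\zeta$ by the ellipsoid method. Define
\[
\QQ'=\{q\in\QQ:\ \norm{v(q)-v(\hat q)}_1\le B/2\}.
\]
Run the ellipsoid method for $\Phi$ on $\QQ'$, for as many steps as would give accuracy $\zeta$ if $\Phi$ were convex there. Let $\tilde q\in\QQ'$ be the best feasible point found, or $\hat q$ if there is none. Return
\[
\hat S_X(\omega)=\min\{\Phi(\tilde q),\ \Delta+\Psi(\hat q,\hat V)\}-\zeta .
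\]
Both points are feasible, so $\hat S_X(\omega)\ge S_X(\omega)-\zeta$. If $\Phi^*>\Delta+\Psi^*$, then also $\hat S_X(\omega)\le\Delta+\Psi^*=S_X(\omega)$.

\emph{Step 3: the case $\Phi^*\le\Delta+\Psi^*$.} Let $q^*$ minimize $\Phi$ on $\QQ$. We show that $q^*\in\QQ'$ and that $\Phi$ is convex on $\QQ'$. This gives $\Phi(\tilde q)\le\Phi^*+\zeta$, and hence $\hat S_X(\omega)\le\Phi^*=S_X(\omega)$.

Put $v^*=v(q^*)$ and $I=\{i:|\ip{v^*}{x_i}|\ge B\}$. By \eqref{eq:relax},
\begin{equation}\label{eq:few}
\Psi^*\le\Psi(q^*,v^*v^{*\top})\le\Psi^*+\Delta-\frac{B|I|}n .
\end{equation}
Since $\zeta\le\Delta$, both $(q^*,v^*v^{*\top})$ and $(\hat q,\hat V)$ have value at most $\Psi^*+\Delta$. Evaluate $\Psi=(\Psi-c/2)+c/2$ at their midpoint. By Step 1 and Lemma~\ref{lem:basic}(c),
\[
\Psi^*\le\Psi^*+\Delta-\frac{\norm{v^*-v(\hat q)}_1^2}{16\sigma^2}.
\]
Thus $\norm{v^*-v(\hat q)}_1\le4\sigma\sqrt\Delta=B/2$, that is, $q^*\in\QQ'$.

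Consequently every $q\in\QQ'$ satisfies $\norm{v(q)-v^*}_1\le B$. For $i\notin I$ this implies $|\ip{v(q)}{x_i}|\le2B$, so the $i$th summand of $\Phi$ is affine on $\QQ'$. Moreover, \eqref{eq:few} gives $|I|\le n\Delta/B$. Along a segment from $q$ to $q'$ in $\QQ'$, the derivative of $\Phi-c$ is therefore Lipschitz with constant at most
\[
\frac{|I|}{nB}\norm{v(q')-v(q)}_1^2\le\frac\Delta{B^2}\norm{v(q')-v(q)}_1^2=\frac{\norm{v(q')-v(q)}_1^2}{64\sigma^2}.
\]
By Lemma~\ref{lem:basic}(c), $\Phi$ is convex on $\QQ'$.

\emph{Step 4: the hypotheses of the ellipsoid method.} We work in the affine hulls of the feasible sets. Always $\norm v_1\le2T\beta$ and $|c|\le T(2\beta+\log N)$. The point with $q_t=e_{f_t}$ and $V=0$ is feasible and has $\Psi=0$. So we may add a polynomial upper bound on $\norm V_1$ to the definition of $\RR$ without changing $\Psi^*$. Both domains and both objectives are then polynomially bounded.

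Let $q^0_t$ be the mixture of $e_{f_t}$ and the uniform distribution, with weight $1/(2T\beta)$ on the latter. Then $\norm{v(q^0)}_1\le1$. So $\QQ$ contains a ball of inverse polynomial radius around $q^0$, and $\RR$ contains one around $(q^0,\,v(q^0)v(q^0)^\top+N^{-1}\mathrm{Id})$. The set $\QQ'$ contains $(1-r)\hat q+r\QQ$ for $r=1/(8T\beta)$, so it also contains such a ball.

The constraints are linear inequalities, $\ell_1$ bounds, and the condition
$\big(\begin{smallmatrix}1&v^\top\\ v&V\end{smallmatrix}\big)\succeq0$. All of them can be separated in polynomial time. The gradient of $\Phi$ is explicit, and subgradients of $\Psi$ come from the active terms in the maxima of Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The expected number of passes through the loop is at most $1/\gamma$. The word $\xi$ has expected length at most $1$. The objective of the local search starts at $\ell_\omega(\bar x)\ge-T(4\beta+\log N)$, never exceeds $0$, and increases by more than $L/2$ with each move. So the search makes polynomially many moves. The selection process and, by Lemma~\ref{lem:compute}, the score also take polynomial time.
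\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The notation of Section~\ref{s:algorithm} is not used in this proof. Suppose that such an algorithm exists. Put
\[
a=\lfloor\sqrt n/\log n\rfloor,\quad s=\lfloor n^{3/4}\rfloor,\quad n'=n^2-s,\quad D=\lfloor n^{1/4}\rfloor,\quad \vartheta=1/\log n .
\]
We build a test that contradicts Conjecture~\ref{conj}. Let $I$ and $J$ be the planted rows and columns, with $J=\emptyset$ in the null case.

\emph{Step 1: pass to Gaussians, as in \cite{MW}.} Let $\varphi$ be the standard normal density. Replace each entry $1$ by a draw from $N(\vartheta,1)$. Replace each entry $0$ by a draw from the density proportional to $(2\varphi(t)-\varphi(t-\vartheta))_+$, obtained by rejection from $\varphi$.

The function $2\varphi(t)-\varphi(t-\vartheta)$ has integral $1$ and is negative only for $t>(\log2)/\vartheta$. So its negative part has mass $e^{-\Omega(\log^2n)}$, and a fair bit is mapped to $N(0,1)$ up to an error of that order in total variation. Up to a total error $o(1)$, the new matrix is $\vartheta\one_I\one_J^\top$ plus independent standard normal entries. We neglect this error.

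\emph{Step 2: spread and center the signal, as in \cite{BB}.} Let $P$ be the sum of $D$ independent, uniformly random $n\times n$ cyclic shift matrices, and let
\[
H=\frac{(D/n)\one\one^\top-P}{3\sqrt{D\log n}} .
\]
The numerator is circulant. One of its eigenvalues is $0$, and each of the others is a sum of $D$ independent mean zero numbers of modulus $1$. Hoeffding's inequality for the real and imaginary parts shows that $H$ has operator norm at most $1$ with probability at least $1-4/n$. Redraw $P$ until this holds.

Replace each column $g$ by $Hg+(\mathrm{Id}-HH^\top)^{1/2}g'$, with a fresh standard normal vector $g'$. The noise remains standard normal, and the columns in $J$ now have mean $\vartheta H\one_I$. Let $R$ be the support of $P\one_I$, so that $|R|\le aD=o(s)$. In every row outside $R$, this mean equals
\[
\theta=\frac{\vartheta aD/n}{3\sqrt{D\log n}}=\Big(\frac13+o(1)\Big)\,n^{-3/8}\log^{-5/2}n .
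\]

\emph{Step 3: the test.} Append $s$ new columns with independent $N(\theta,1)$ entries, and permute all columns at random. Let $J'$ be the positions of the new columns, and keep writing $J$ for the positions of the planted ones. Replace positive entries by $1$ and the others by $0$. The rows form a dataset $X$ in $\{0,1\}^p$.

Put $b=\PP\{0<N(0,1)<\theta\}$, so that $\theta/3\le b\le\theta/2$ for large $n$. Run the algorithm on $X$. Let $\hat J(X)$ be the set of coordinates whose mean in the synthetic data exceeds $(1+b)/2$. Answer ``null'' if the algorithm finishes within ten times its bound on the expected running time and $\hat J(X)=J'$. Otherwise answer ``planted''.

\emph{The null case.} Given $J'$, the rows are i.i.d.\ from the product distribution $\nu$ with means $1/2+b$ on $J'$ and $1/2$ elsewhere. For large $n$,
\[
\kappa(\nu\|\mu)=(1+4b^2)^s\le e^{s\theta^2}\le2 .
\]
With probability $1-o(1)$, all sampling errors of the coordinate means are $O(\sqrt{\log n/n})=o(b)$. The promised accuracy is also $o(b)$. By Markov's inequality, the time limit is exceeded with probability at most $0.1$. So the test answers ``null'' with probability at least $0.8-o(1)$.

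\emph{The planted case.} Condition on $P$, $I$ and $J\cup J'$. Then $J'$ is uniform among the $\binom{2s}s$ subsets of $J\cup J'$ of size $s$. Let $X'$ be $X$ with the rows in $R$ set to zero. Outside $R$, the columns in $J$ and in $J'$ have the same law, so $X'$ is conditionally independent of $J'$. Applying privacy $|R|$ times gives
\[
\PP\{\hat J(X)=J'\}\le e^{\e|R|}\,\PP\{\hat J(X')=J'\}\le e^{\e aD}\Big/\binom{2s}s=o(1).
\]
The two error probabilities sum to at most $0.2+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unlimited}]
Take $\gamma=1/1200$, $m=\lceil Kn^2\rceil$ and $k=n$. Run Algorithm~\ref{alg} with two changes: set $B=80\alpha L^{3/2}$, and use $\min_\QQ\Phi$ in place of $\hat S_X(\omega)$. Choose $\delta$ so that $n=12B/\e$. Then $5\delta$ is of the claimed order, and we may assume that $\delta\le1/2$.

The first line of \eqref{eq:rel} still holds. Hence Lemmas~\ref{lem:basic}, \ref{lem:dom} and~\ref{lem:process} and the proof of privacy are unchanged. Lemma~\ref{lem:match} applies with $\eta=\delta$. We will show that, with probability at least $1-\gamma$,
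\begin{equation}\label{eq:goal}
\min_\QQ\Phi\ge\ell_\omega(\bar x)\quad\text{for all regular }\omega .
\end{equation}
With this in place of Lemma~\ref{lem:regular}, the proof of Theorem~\ref{thm:accuracy} gives $5\delta$-accuracy with probability $1-12\gamma=0.99$. We use the sampling argument behind the margin bounds of~\cite{SFBL}.

Say that $E\subset\Omega$ has \emph{order $s$} if $E=\{\phi_1+\dots+\phi_s>r\}$ with $\phi_l\in\FF_\pm$ and $r\in\{0,\dots,s\}$. There are at most $(s+1)N^s\le e^{sL}$ such sets. If $\mu(E)\ge4sL/m$, then $E$ misses $\Omega^*$ with probability at most $e^{-4sL}$. Otherwise the Cauchy--Schwarz inequality gives $\nu(E)\le\sqrt{K\mu(E)}\le2sL/n$. By Chernoff's inequality, $E$ then contains $12sL$ or more records with probability at most $(e/6)^{12sL}\le e^{-4sL}$. So with probability at least $1-\sum_{s\ge1}e^{-3sL}\ge1-\gamma$, for every $s$, each set of order $s$ that misses $\Omega^*$ contains at most $12sL$ records. Assume this event.

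Let $\omega$ be regular and $q\in\QQ$. Put $d=v(q)-\nabla\ell_\omega(\bar x)$ and $A=\norm d_1$. Then $|\ip d{z_j}|\le2\Lambda\le B/4$ for all $j$. We claim that
\begin{equation}\label{eq:count}
\#\{i:\ip d{x_i}>\theta\}\le1548\,L^2A^2/\theta^2\quad\text{for all }\theta\ge B .
\end{equation}
For $\theta>A$ the set is empty, so let $\theta\le A$. Since $\FF_\pm$ is symmetric, there is a random $\phi\in\FF_\pm$ with $A\,\E\phi(x)=\ip dx$ for all $x\in\Omega$. Take $s=\lceil128LA^2/\theta^2\rceil$ independent copies. By Hoeffding's inequality and $2(n+m)e^{-L}<1$, some realization satisfies
\[
\Big|\frac As\sum_{l=1}^s\phi_l(x)-\ip dx\Big|\le\frac\theta8
\]
at every point $x$ of $X$ and $\Omega^*$. Since $A/s\le\theta/2$, there is an integer $r\in\{0,\dots,s\}$ with $3\theta/8\le Ar/s\le7\theta/8$. The set $\{\sum_l\phi_l>r\}$ misses $\Omega^*$ and contains every $x_i$ with $\ip d{x_i}>\theta$. As $s\le129LA^2/\theta^2$, this proves \eqref{eq:count}.

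We have $\psi(a)\ge a-(a-2B)_+$, and regularity gives $\ip v{x_i}\le B+\ip d{x_i}$. Integrating \eqref{eq:count} over $\theta\ge B$ and using Lemma~\ref{lem:basic}(a), we get
\[
\Phi(q)\ge c(q)+\ip v{\bar x}-\frac1n\sum_i(\ip d{x_i}-B)_+\ge\ell_\omega(\bar x)+\frac{A^2}{2\sigma^2}-\frac{1548L^2A^2}{nB}.
\]
Since $nB\ge12B^2\ge3096L^2\sigma^2$, this proves \eqref{eq:goal}.

For the converse, let $X$ be sampled from $\mu$. For large $n$, each coordinate mean falls in a given interval of length $0.2/\sqrt n$ with probability at most $1/2$, independently across coordinates. So an output that is independent of $X$ is $(0.1/\sqrt n)$-accurate with probability at most $2^{-p}$. Applying privacy $n$ times, we compare the output on $X$ with the output on a fixed dataset. The probability of success is then at most $e^{\e n}2^{-p}=o(1)$.
\end{proof}

\section{Open problems}

Our polynomial-time bounds match, up to logarithms, when $\e$ is fixed. We have not determined the best polynomial-time rate when $\e$ decays as a power of $n$. In that regime the data pins down higher moments very precisely, and relaxations of higher degree may improve on $(\e n)^{-3/8}$.

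Algorithm~\ref{alg} solves a convex program with about $|\FF|^2$ variables in each pass. On typical inputs this program only confirms that the score equals the log-likelihood. Can the same rate be reached in time close to that of the selection process alone?

Finally, we assume the R\'enyi condition only to match the first two moments of the test functions. If a public dataset can be reweighted to match just the first moments, multiplicative weights still give the exponent $1/3$. We do not know whether a polynomial-time algorithm can do better under that weaker assumption.

\end{document}
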